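\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\Xt}{\widetilde X}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Limit Theorem for Local Linear Estimation\\ in the Asset Return Model with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Song, Chen and Wang stated the consistency and asymptotic normality of local linear estimators for an integrated diffusion with jumps of finite or infinite activity. We give a short proof of their theorem in a corrected form. It uses one stochastic integral representation, one law of large numbers and the martingale central limit theorem. The corrections cannot be avoided. No process satisfies the printed mixing rate, and once that rate is removed the printed estimators can be inconsistent. Lagging the regressor by one step restores consistency and both normal limits, with an extra factor $21/20$ in the variance of the second moment estimator. Adding one cross product to its response removes this factor, so that every limit in the original statement is attained.
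\end{abstract}
\end{frontmatter}

\section{Introduction}

An asset price accumulates past returns, and returns undergo sudden shocks as well as small fluctuations. A continuous-time model with both features is the integrated jump-diffusion
\begin{equation}\label{model}
\left\{\begin{array}{l}
dY_t=X_t\,dt,\\[2pt]
dX_t=\mu(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+\int_{\mathscr E}c(X_{t-},z)\,r(dt,dz).
\end{array}\right.
\end{equation}
Here $W$ is a Brownian motion and $r$ is an independent compensated Poisson measure with intensity $f(z)\,dz\,dt$, $z\in\mathscr E=\mathbb R\setminus\{0\}$. The integral of $f$ may be infinite. From discrete observations of $Y$ one wants to estimate the drift $\mu$ and the second infinitesimal moment $M=\sigma^2+\int c^2(\cdot,z)f(z)\,dz$.

In the absence of jumps, parametric inference was developed by Gloter \cite{g1,g2} and nonparametric inference by Nicolau \cite{n} and Comte, Genon-Catalot and Rozenholc \cite{cgr}. Ji and Zhu \cite{jz} obtained uniform rates. With jumps, Nadaraya--Watson estimators were studied in \cite{nw}, adaptive drift estimators by Funke and Schmisser \cite{fs}, and local linear estimators under finite activity by Chen and Zhang \cite{cz}.

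Our subject is Theorem 2.6 of Song, Chen and Wang \cite{scw}, which concerns local linear estimators and allows infinite activity. We refer throughout to its arXiv version. The argument there has two stages. The first is a limit theorem, partly imported from other papers, for estimators built from the unobserved $X$. The second compares these with the feasible estimators term by term, using generator expansions and a series of mean and variance estimates.

This paper makes three points. First, both stages can be dispensed with. Each sum in the feasible estimator is, up to a small remainder, a stochastic integral with respect to $X$ or its quadratic variation $[X]$. A single law of large numbers then gives the design moments, the bias, the variance and the Lindeberg condition. The drift and the second moment are treated together, and the jump activity plays no role.

Second, the statement needs repair. Read literally it is true only because its hypotheses are contradictory (Remark \ref{r2}). When the contradictory rate conditions are deleted, all its conclusions can fail for the printed estimators (Proposition \ref{counter}). We therefore prove it for estimators whose regressor is lagged by one step. Our assumptions follow from the remaining ones in \cite{scw}, apart from regularity at the point $x$ of the functions that appear in the limits, which is used there tacitly.

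Third, the proof shows that the second moment estimator has $21/20$ times the stated asymptotic variance. It also covers a variant that has exactly the stated variance.

The tools are classical. Triangular weights for differences of local means are used in \cite{g1,cgr}, and lagged weights in \cite{g2,n}. The equivalent kernel is from Fan and Gijbels \cite{fg}. Martingale arguments for kernel estimators of directly observed jump processes appear in Bandi and Nguyen \cite{bn}, Mies \cite{m} and \cite{scw}, and our last step uses Slutsky's theorem as \cite{scw} does. Jacod, Podolskij and Vetter \cite{jpv} study the effect of averaging weights on jump functionals. The cross product in our variant is the autocovariance correction of Zhou \cite{z}.

Section 2 states the assumptions and the theorem. Section 3 gives an example that satisfies the assumptions and shows that the corrections are needed. The proofs are in the Appendix.

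\section{Local Linear Estimators and Large Sample Properties}

Fix $x\in\mathbb R$. Write $\Delta=\Delta_n\le1$ for the sampling step, $h=h_n$ for the bandwidth, and $T=n\Delta$. To simplify the indexing, time starts at $-1$. Let $(\mathscr F_t)$ be the underlying filtration, and put
\[
\Xt_i=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta},\qquad
D_i=\Xt_{i+1}-\Xt_i,\qquad U_i=\frac{\Xt_{i-1}-x}{h}.
\]
Given a kernel $K$ and responses $Z_i$, minimize
\begin{equation}\label{ls}
\sum_{i=1}^n (Z_i-a-bU_i)^2K(U_i)
\end{equation}
over $(a,b)$. The fitted intercept, set to zero if the denominator vanishes, is
\begin{equation}\label{ll}
\hat a=\frac{S_2Q_0-S_1Q_1}{S_0S_2-S_1^2},
\end{equation}
where
\[
S_j=\frac1{nh}\sum_{i=1}^nK(U_i)U_i^j,\qquad
Q_j=\frac1{nh}\sum_{i=1}^nK(U_i)U_i^jZ_i.
\]
We denote it by $\hat\mu_n(x)$, $\hat M_n(x)$ and $\check M_n(x)$ for the respective responses
\begin{equation}\label{resp}
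Z_i=\frac{D_i}{\Delta},\qquad Z_i=\frac{3D_i^2}{2\Delta},\qquad
Z_i=\frac{D_i(D_i+2D_{i-1})}{\Delta}.
\end{equation}
The estimators printed in \cite{scw} use the first two responses and the same weights $K(U_i)$, but have $bU_{i+1}$ in place of $bU_i$ in \eqref{ls}. We call them $\hat\mu_n^\circ(x)$ and $\hat M_n^\circ(x)$.

Set $m_1=\mu$, $m_2=M$ and $m_j=\int c^j(\cdot,z)f(z)\,dz$ for $j=3,4$. As in \cite{scw}, $K_i^j=\int K(u)^iu^j\,du$. The letter $C$ denotes constants independent of $n$.

\begin{ass}\label{a1}
The functions $\mu$ and $\sigma$ are locally Lipschitz and of linear growth. For each $l\ge1$ there is $\zeta_l\in L^2(f\,dz)$ with $|c(y,z)-c(y',z)|\le\zeta_l(z)|y-y'|$ for $|y|,|y'|\le l$. Also $|c(y,z)|\le\zeta_1(z)(1+|y|)$ for all $y$.
\end{ass}

\begin{remark}
This is Assumption 1 of \cite{scw}. It implies that $M$ is continuous and $M(y)\le C(1+y^2)$.
\end{remark}

\begin{ass}\label{a2}
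The process $X$ is stationary, with a marginal density $p$ that is continuous and positive at $x$. The maximal correlation $\rho(t)$ between $\sigma(X_u:u\le s)$ and $\sigma(X_u:u\ge s+t)$ satisfies $\int_0^\infty\rho(t)\,dt<\infty$.
\end{ass}

\begin{remark}\label{r2}
In \cite{scw} it is assumed that $\sum_{i\ge1}\rho(i\Delta)=O(\Delta^{-\alpha})$ with $\alpha<1/2$. Since $\rho$ is nonincreasing, finiteness of this sum is equivalent to our mixing condition. The rate, however, is impossible. Indeed $X_0$ is nondegenerate and $X$ is continuous in mean square, so $\rho(t)\ge\operatorname{Corr}(X_0,X_t)\ge1/2$ on some interval $(0,t_0]$. The sum is therefore at least $\lfloor t_0/\Delta\rfloor/2$.
\end{remark}

\begin{ass}\label{a3}
The kernel $K$ is a continuous probability density with $K(u)\le C(1+|u|)^{-5}$.
\end{ass}

\begin{remark}
Symmetry is not required. Assumption 3 of \cite{scw} implies ours. It makes the $K_i^j$ finite and bounds $\int K'(u)^2p(x+hu)\,du$, so $K'\in L^2$ by Fatou's lemma. Hence $K(u)^2\le2\|K'\|_2(\int_{|v|\ge|u|}K^2)^{1/2}\le C|u|^{-10}$.
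\end{remark}

\begin{ass}\label{a4}
We have $EX_0^8<\infty$, and $m_4$ is finite and continuous at $x$.
\end{ass}

\begin{remark}
All moments of $X_0$ are assumed finite in \cite{scw}. The condition on $m_4$ is automatic in the infinite activity model treated there, in which $c(y,z)$ is $z$ times a continuous function of $y$ and $\int z^4f(z)\,dz<\infty$.
\end{remark}

\begin{ass}\label{a5}
As $n\to\infty$, we have $h\to0$, $Th\to\infty$, $\Delta/h^4\to0$ and $T\Delta/h\to0$.
\end{ass}

\begin{remark}
Assumption 5 of \cite{scw}, with any $\alpha\ge0$, gives $Th\to\infty$ and $\epsilon_n:=T\sqrt\Delta/h\to0$. Ours follows, since $\sqrt\Delta/h^2=\epsilon_n/(Th)$ and $T\Delta/h=\epsilon_n\sqrt\Delta$. Part (ii) of the theorem in \cite{scw} also asks for $Th\to0$, which contradicts $Th\to\infty$ and is deleted here. We do not need the condition $Th^5\to0$ of \cite{scw}, so bandwidths of order $T^{-1/5}$ are allowed.
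\end{remark}

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a5} hold.

\noindent{\rm(i)} $\hat\mu_n(x)\toP\mu(x)$, $\hat M_n(x)\toP M(x)$ and $\check M_n(x)\toP M(x)$.

\noindent{\rm(ii)} If $h=O(T^{-1/5})$ and the function being estimated is twice differentiable at $x$, then
\begin{align*}
\sqrt{Th}\,\Big(\hat\mu_n(x)-\mu(x)-\tfrac12h^2B\mu''(x)\Big)
&\Longrightarrow\mathcal N\Big(0,\,V\frac{M(x)}{p(x)}\Big),\\
\sqrt{Th}\,\Big(\hat M_n(x)-M(x)-\tfrac12h^2BM''(x)\Big)
&\Longrightarrow\mathcal N\Big(0,\,\frac{21}{20}V\frac{m_4(x)}{p(x)}\Big),\\
\sqrt{Th}\,\Big(\check M_n(x)-M(x)-\tfrac12h^2BM''(x)\Big)
&\Longrightarrow\mathcal N\Big(0,\,V\frac{m_4(x)}{p(x)}\Big),
\end{align*}
where
\[
B=\frac{(K_1^2)^2-K_1^1K_1^3}{K_1^2-(K_1^1)^2},\qquad
V=\frac{(K_1^2)^2K_2^0-2K_1^1K_1^2K_2^1+(K_1^1)^2K_2^2}{[K_1^2-(K_1^1)^2]^2}.
\]
\end{theorem}

\begin{remark}
The first and third limits are those stated in \cite{scw}. The factor in the second has a simple origin. A jump at relative position $u$ in a sampling interval is split between two consecutive $D_i$ in the proportions $1-u$ and $u$. Its square thus enters $\hat M_n$ with weight $\frac32(u^2+(1-u)^2)$, which has mean $1$ and mean square $21/20$ on $[0,1]$. In $\check M_n$ the weight is $(u+(1-u))^2=1$.
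\end{remark}

\section{An Example with Infinite Activity Jumps}

Consider the stationary solution of
\begin{equation}\label{ex}
dX_t=-X_t\,dt+dW_t+dJ_t,\qquad dJ_t=\int z\,r(dt,dz),
\end{equation}
with $f(z)=\sum_{j\ge1}2^je^{-2^jz}$ for $z>0$ and $f(z)=0$ for $z<0$. Then $\int f=\infty$, while $\int z^qf(z)\,dz=q!/(2^q-1)$ for integers $q\ge1$. In particular $M=5/3$, $m_3=6/7$ and $m_4=8/5$.

Take the standard Gaussian kernel, as in the simulations of \cite{scw}. Take $h=n^{-1/16}$ and $\Delta=h^{12}$, so that $T=h^{-4}$. These sequences satisfy Assumption \ref{a5}, and also Assumption 5 of \cite{scw} for $0\le\alpha<1/4$.

\begin{proposition}\label{counter}
In this example Assumptions \ref{a1}--\ref{a5} hold at every $x$, all moments of $X_0$ are finite, and
\[
\hat\mu_n^\circ(x)\toP\mu(x)-\frac{M}{6}\,\frac{p'(x)}{p(x)},\qquad
\hat M_n^\circ(x)\toP M-\frac{m_3}{8}\,\frac{p'(x)}{p(x)}.
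\]
Thus both printed estimators are inconsistent wherever $p'(x)\ne0$.
\end{proposition}

\begin{remark}
The regressor $\Xt_i$ and the increment $D_i$ share the noise of the interval $[(i-1)\Delta,i\Delta]$, and the comparison argument of \cite{scw} omits their covariance. With $J=0$ the same proof gives $\hat\mu_n^\circ(x)\toP\frac23\mu(x)$. This factor is well known in parametric estimation; see Ferretti et al.\ \cite{fe}.
\end{remark}

\section{Appendix}

Sections 4.1 and 4.2 contain the whole proof of Theorem \ref{main}. Section 4.3 concerns only the example. Assumptions \ref{a1}--\ref{a5} are in force in the first two.

\subsection{Some Technical Lemmas with Proofs}

Write
\begin{equation}\label{semi}
dX_s=m_1(X_s)\,ds+dN^{(1)}_s,\qquad d[X]_s=m_2(X_s)\,ds+dN^{(2)}_s,
\end{equation}
so that $dN^{(2)}_s=\int c^2(X_{s-},z)\,r(ds,dz)$. For $k=1,2$ the martingale $N^{(k)}$ jumps by $c^k(X_{s-},z)$ at a Poisson point $(s,z)$, and $d\langle N^{(k)}\rangle_s=m_{2k}(X_s)\,ds$. Square integrability is clear for $k=1$, and for $k=2$ it follows from Lemma \ref{mom}.

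The only limit theorem we quote is the standard one for martingales.

\begin{lemma}[Liptser and Shiryaev {\cite[Theorem 5.5.4]{ls}}]\label{clt}
Let $L^n$ be square integrable martingales on deterministic intervals $[0,t_n]$, with $L^n_0=0$, and let $\nu^n$ be the compensators of their jump measures. Suppose that $\langle L^n\rangle_{t_n}\toP v$ for a constant $v\ge0$, and that $\int_0^{t_n}\int_{|y|>\varepsilon}y^2\,\nu^n(ds,dy)\toP0$ for every $\varepsilon>0$. Then $L^n_{t_n}\Longrightarrow\mathcal N(0,v)$.
\end{lemma}

\begin{lemma}\label{mom}
We have $Em_4(X_0)^2<\infty$. If $\varphi$ is deterministic, $|\varphi|\le3$, and $\varphi$ vanishes outside an interval of length $3\Delta$, then $E|\int\varphi\,dX|^q\le C\Delta$ for $q=2,4$. In particular,
\begin{equation}\label{close}
E(X_s-\Xt_{i-1})^2\le C\Delta\qquad\text{for }|s-i\Delta|\le\Delta.
\end{equation}
\end{lemma}

\begin{proof}
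By \eqref{semi}, the increment of $N^{(1)}$ over $[0,1]$ is in $L^8$. The Burkholder--Davis--Gundy (BDG) inequalities and Doob's inequality give $X^*:=\sup_{[0,1]}|X_s|\in L^8$ and $\int_0^1d[X]\in L^4$. Since $m_4^2\le M\int c^6f\,dz$, compensation and H\"older's inequality yield
\[
Em_4(X_0)^2\le E\sum_{0<s\le1}M(X_{s-})(X_s-X_{s-})^6
\le CE\Big[(1+X^*)^6\int_0^1d[X]\Big]<\infty.
\]
The drift part of $\int\varphi\,dX$ has $L^4$ norm $O(\Delta)$. The martingale part has second moment $O(\Delta)$, and by BDG and \eqref{semi} its fourth moment is at most
\[
CE\Big(\int\varphi^2\,d[X]\Big)^2\le C\big(\Delta^2EM(X_0)^2+\Delta Em_4(X_0)\big).
\]
Finally, $X_s-\Xt_{i-1}$ is an average of increments of $X$ over intervals of length at most $3\Delta$.
\end{proof}

\begin{lemma}\label{lln}
For each $n$ let $\lambda_1,\dots,\lambda_n$ be deterministic continuous functions with $|\lambda_i|\le C$ and $\lambda_i(s)=0$ for $|s-i\Delta|\ge\Delta$. Put $w=\sum_i\lambda_i$. Let $q\in\{1,2\}$, and suppose that $T^{-1}\int w^q\,ds\to\kappa_q$. Let $g$ be continuous with $|g(u)|\le C/(1+u^2)$, and put
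\begin{equation}\label{H}
H_s=\sum_{i=1}^ng(U_i)\lambda_i(s).
\end{equation}
If $F$ is continuous at $x$ and $EF(X_0)^4<\infty$, then
\[
\frac1{Th}\int\big(H_sF(X_s)\big)^q\,ds\toP\kappa_q\,p(x)F(x)^q\int g^q\,du.
\]
\end{lemma}

\begin{proof}
Put $\xi_s=(X_s-x)/h$. We use the usual kernel approximation: if $|\gamma(u)|\le C/(1+u^2)$, $G$ is continuous at $x$ and $E|G(X_0)|<\infty$, then
\begin{equation}\label{boch}
h^{-1}E[\gamma(\xi_0)G(X_0)]\to p(x)G(x)\int\gamma\,du.
\end{equation}
Indeed, on a neighbourhood of $x$ where $pG$ is bounded this is dominated convergence, and outside it $|\gamma(\xi_0)|\le Ch^2$.

By \eqref{boch}, the mean of $(Th)^{-1}\int w(s)^qg(\xi_s)^q\,ds$ tends to $\kappa_qp(x)\int g^q$. Its variance is at most
\begin{equation}\label{var}
\frac{CT}{(Th)^2}\,Eg(\xi_0)^{2q}\int_0^\infty\rho(t)\,dt=O\Big(\frac1{Th}\Big).
\end{equation}
At most two of the $\lambda_i(s)$ are nonzero at any $s$. By the triangle inequality in $L^q(ds/Th)$, it therefore suffices to prove that
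\begin{equation}\label{freeze}
E\big|g(U_i)F(X_s)-g(\xi_s)F(x)\big|^q=o(h),
\end{equation}
uniformly in $i$ and $|s-i\Delta|\le\Delta$.

Fix $\varepsilon\in(0,1)$. By \eqref{close}, the event $\{|U_i-\xi_s|>\varepsilon\}$ has probability at most $C\Delta/(\varepsilon h)^2=o(h^2)$. By Cauchy--Schwarz it contributes $o(h)$ to \eqref{freeze}. Off this event the difference in \eqref{freeze} is bounded by
\[
\omega_\varepsilon(\xi_s)|F(X_s)|+|g(\xi_s)|\,|F(X_s)-F(x)|,
\]
where $\omega_\varepsilon(u)=\sup_{|v|\le\varepsilon}|g(u+v)-g(u)|\le C/(1+u^2)$. By \eqref{boch}, the $q$th moment of this bound is at most $Ch\int\omega_\varepsilon^q+o(h)$. Since $\int\omega_\varepsilon^q\to0$ as $\varepsilon\to0$, \eqref{freeze} follows.
\end{proof}

\subsection{The Proof of Theorem \ref{main}}

Take $k=1$ for $\hat\mu_n$ and $k=2$ for $\hat M_n$ and $\check M_n$, and write $m=m_k$. Let $g$ be $K$ times a fixed affine function. By Assumption \ref{a3}, Lemma \ref{lln} applies to both $g(u)$ and $u^2g(u)$.

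\medskip\noindent\textbf{Representation.}
Let $\Lambda_i(s)=(1-|s/\Delta-i|)_+$. Integration by parts gives
\[
D_i=-\int\Lambda_i'(s)X_s\,ds=\int\Lambda_i\,dX.
\]
For $\hat\mu_n$ put $\lambda_i=\Lambda_i$, so that $Z_i\Delta=\int\lambda_i\,dX$. For $\hat M_n$ and $\check M_n$ put $\Gamma_i=\frac32\Lambda_i$ and $\Gamma_i=\Lambda_i+2\Lambda_{i-1}$ respectively, and $\lambda_i=\Lambda_i\Gamma_i$. It\^o's product rule gives
\[
Z_i\Delta=\int\Lambda_i\,dX\int\Gamma_i\,dX=\int\lambda_i\,d[X]+\int\Phi_i\,dX,
\]
where $\Phi_i(s)=\Lambda_i(s)\int_{-1}^{s-}\Gamma_i\,dX+\Gamma_i(s)\int_{-1}^{s-}\Lambda_i\,dX$.

In all three cases $\int\lambda_i\,ds=\Delta$, so $\kappa_1=1$. At $s=(j+u)\Delta$ with $1\le j<n$ and $0\le u\le1$, only $\Lambda_j=1-u$ and $\Lambda_{j+1}=u$ can be nonzero. Hence $w(s)=1$ and $\kappa_2=1$ for $\hat\mu_n$ and $\check M_n$. For $\hat M_n$,
\[
w(s)=\tfrac32\big(u^2+(1-u)^2\big),\qquad
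\kappa_2=\tfrac94\big(\tfrac15+\tfrac1{15}+\tfrac15\big)=\tfrac{21}{20}.
\]

Both $\lambda_i$ and $\Phi_i$ vanish for $|s-i\Delta|\ge\Delta$, and $U_i$ is $\mathscr F_{(i-1)\Delta}$-measurable. So the process $H$ of \eqref{H} and $\Phi=\sum_ig(U_i)\Phi_i$ are predictable. This is where the lag is used. Since $g$ is bounded, $H$ is bounded and Lemma \ref{mom} gives $E\Phi(s)^2+E\Phi(s)^4\le C\Delta$. By Cauchy--Schwarz and the It\^o isometry,
\[
E\Big|\int\Phi(s)\mu(X_s)\,ds\Big|+E\Big(\int\Phi\,dN^{(1)}\Big)^2\le CT\sqrt\Delta=o(\sqrt{Th}).
\]
Thus $\int\Phi\,dX=o_P(\sqrt{Th})$. By \eqref{semi}, in all three cases
\begin{equation}\label{rep}
\frac1{nh}\sum_{i=1}^ng(U_i)Z_i=\frac1{Th}\int H_s\,m(X_s)\,ds+\frac{L_n+o_P(1)}{\sqrt{Th}},
\end{equation}
where $L_n=(Th)^{-1/2}\int_0^{T+\Delta}H\,dN^{(k)}$.

\medskip\noindent\textbf{The Martingale Term.}
By Lemma \ref{lln} with $q=2$ and $F=\sqrt{m_{2k}}$, the predictable variation of $L_n$ satisfies
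\[
\frac1{Th}\int H_s^2\,m_{2k}(X_s)\,ds\toP v(g):=\kappa_2\,p(x)m_{2k}(x)\int g^2\,du.
\]
Fix $\varepsilon,A>0$. For large $n$, a jump $H_sc^k(X_{s-},z)/\sqrt{Th}$ can exceed $\varepsilon$ in modulus only if $|c(X_{s-},z)|\ge A$. The Lindeberg integral is then at most $(Th)^{-1}\int H_s^2\psi_A(X_s)\,ds$, where
\[
\psi_A(y)=\int c^{2k}(y,z)\min\{1,|c(y,z)|/A\}f(z)\,dz\le m_{2k}(y).
\]
The function $\int c^{2k}f\,dz$ is continuous at $x$. So is its difference from $\psi_A$, whose integrand is dominated by $A^{2k-2}c^2f$. Hence Lemma \ref{lln} applies to $F=\sqrt{\psi_A}$, and the bound converges in probability to $\kappa_2p(x)\psi_A(x)\int g^2$. This tends to $0$ as $A\to\infty$. Lemma \ref{clt} now gives
\begin{equation}\label{normal}
L_n\Longrightarrow\mathcal N(0,v(g)).
\end{equation}

\medskip\noindent\textbf{Weak Consistency.}
Since $\int\lambda_i=\Delta$, Lemma \ref{lln} with $q=1$ and $F=1$ gives $S_j\toP p(x)K_1^j$ for $j=0,1,2$. With $F=m$, together with \eqref{rep} and \eqref{normal}, it gives $Q_j\toP p(x)m(x)K_1^j$ for $j=0,1$. The number $K_1^2-(K_1^1)^2$ is the variance of a density, so it is positive. Substitution in \eqref{ll} proves (i).

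\medskip\noindent\textbf{Asymptotic Normality.}
Write $m(y)=m(x)+m'(x)(y-x)+(y-x)^2F(y)$, with $F(x)=\frac12m''(x)$. Then $F$ is continuous at $x$, and it is bounded because $|m(y)|\le C(1+y^2)$. Put
\[
\ell_i=m(x)+m'(x)hU_i,\qquad R(g)=\frac1{nh}\sum_{i=1}^ng(U_i)(Z_i-\ell_i).
\]
With $\delta=X_s-\Xt_{i-1}$ we have $X_s-x=hU_i+\delta$. As $g(u)$ and $ug(u)$ are bounded,
\[
g(U_i)\big(m(X_s)-\ell_i\big)=h^2U_i^2g(U_i)F(X_s)+O(|\delta|+\delta^2).
\]
Multiply by $\lambda_i(s)$, integrate and sum over $i$. By \eqref{close}, the error terms add up to $O_P(T\sqrt\Delta)=o_P(\sqrt{Th})$. Apply Lemma \ref{lln} to $u^2g(u)$ in the main term. Since $Th^5=O(1)$, \eqref{rep} becomes
\begin{equation}\label{final}
\sqrt{Th}\,\Big(R(g)-\tfrac12h^2p(x)m''(x)\int u^2g\,du\Big)=L_n+o_P(1).
\end{equation}
In particular $\sqrt{Th}\,R(g)=O_P(1)$. A local linear fit reproduces affine responses, so with probability tending to one
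\[
\hat a-m(x)=\frac{S_2R(K)-S_1R(uK)}{S_0S_2-S_1^2}
=\frac{R(K^*)}{p(x)}+o_P\Big(\frac1{\sqrt{Th}}\Big),
\]
where $K^*(u)=(K_1^2-K_1^1u)K(u)/[K_1^2-(K_1^1)^2]$. Finally $\int u^2K^*=B$ and $\int(K^*)^2=V$. Thus \eqref{normal} and \eqref{final} with $g=K^*$ prove (ii).\qed

\subsection{The Proof of Proposition \ref{counter}}

\noindent\textbf{The Assumptions.}
The stationary law is that of $\int_0^\infty e^{-s}\,d(W+J)_s$. The $j$th term of $f$ describes jumps of rate one and exponential size with mean $a=2^{-j}$, and
\[
\int_0^\infty\big((1+a\theta e^{-s})^{-1}-1\big)\,ds=-\log(1+a\theta),\qquad\theta\ge0.
\]
Comparing Laplace transforms, $X_0$ has the law of $\chi/\sqrt2+\sum_j2^{-j}(\tau_j-1)$, where $\chi$ is standard normal, the $\tau_j$ are standard exponential, and all are independent. So all moments are finite, and $p$ is positive with a bounded continuous derivative. Only the mixing condition remains to be checked.

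The Poincar\'e inequality $\operatorname{Var}\varphi\le C_0E(\varphi')^2$ holds with $C_0=1$ for the standard normal law and $C_0=4$ for the standard exponential law. By tensorization, the constants add under convolution \cite[Chapter 4]{bgl}. Hence it holds for $X_0$ with $C_0=\frac12+\frac43<2$, for bounded $\varphi$ with bounded continuous derivative.

Let $P_t$ be the transition semigroup. Given $X_0=y$, the variable $X_t$ is the sum of $e^{-t}y$, a centred normal variable of variance $(1-e^{-2t})/2$, and an independent jump part. For bounded Borel $\varphi$, differentiating the normal density and using Cauchy--Schwarz gives $((P_t\varphi)')^2\le2(e^{2t}-1)^{-1}P_t(\varphi^2)$. Centring $\varphi$, we obtain
\[
\operatorname{Var}P_t\varphi(X_0)\le\frac{4}{e^{2t}-1}\operatorname{Var}\varphi(X_0).
\]
By the Markov property, $\rho(t)\le2(e^{2t}-1)^{-1/2}$, which is integrable.

\medskip\noindent\textbf{The Limits.}
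Take $k=1$ for $\hat\mu_n^\circ$ and $k=2$ for $\hat M_n^\circ$. These estimators are given by \eqref{ll} with sums $S_j^\circ,Q_j^\circ$ in which the factor $U_i^j$ is replaced by $U_{i+1}^j=(U_i+D_{i-1}/h)^j$. By Lemma \ref{mom}, $S_j^\circ-S_j=O_P(\sqrt\Delta/h^2)=o_P(h)$ for $j=1,2$. Since $uK(u)$ is Lipschitz, \eqref{close} similarly gives
\[
S_1=\frac1{Th}\int_0^T\xi_sK(\xi_s)\,ds+o_P(h).
\]
The first term has mean $\int uK(u)p(x+hu)\,du=hp'(x)+o(h)$, and variance $O(h^3)$ as in \eqref{var}. Together with Section 4.2, this shows that
\[
\big(S_0^\circ,\ S_1^\circ/h,\ S_2^\circ,\ Q_0^\circ\big)\toP
\big(p(x),\ p'(x),\ p(x),\ p(x)m_k(x)\big).
\]
By \eqref{ll}, it remains to prove that
\begin{equation}\label{cov}
hQ_1^\circ=hQ_1+\frac{k+1}{2Th}\sum_{i=1}^nK(U_i)D_{i-1}D_i^k\toP\frac{p(x)m_{k+1}}{2(k+2)}.
\end{equation}

Let $\eta_i=\int\Lambda_i\,d(W+J)$. It is centred and its cumulants are $O(\Delta)$, so $E|\eta_i|^q=O(\Delta)$ for $q\ge2$. Also $D_i-\eta_i=-\int\Lambda_iX_s\,ds$ is $O(\Delta)$ in every $L^q$. By H\"older's inequality, $E|D_{i-1}D_i^k-\eta_{i-1}\eta_i^k|=O(\Delta^{3/2})$. Let $\beta_i$ be the part of the integral $\eta_{i-1}$ before time $(i-1)\Delta$. The increments of $W+J$ are independent, and centred moments of orders two and three are cumulants. Therefore
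\[
E[\eta_{i-1}\eta_i^k\mid\mathscr F_{(i-1)\Delta}]
=\beta_iE\eta_i^k+m_{k+1}\int\Lambda_{i-1}\Lambda_i^k\,ds.
\]
The first term is $O(\Delta^{3/2})$ in $L^1$, and the last integral equals $\Delta/((k+1)(k+2))$. The variables $K(U_i)\big(\eta_{i-1}\eta_i^k-E[\eta_{i-1}\eta_i^k\mid\mathscr F_{(i-1)\Delta}]\big)$ have second moments $O(\Delta)$, and are orthogonal when their indices differ by at least two. Consequently
\[
\frac{k+1}{2Th}\sum_{i=1}^nK(U_i)D_{i-1}D_i^k
=\frac{m_{k+1}}{2(k+2)}S_0+O_P\Big(\frac{\sqrt\Delta}{h}+\frac1{h\sqrt T}\Big).
\]
The remainder is $O_P(h)$ and $Q_1=O_P(1)$, so \eqref{cov} follows.\qed

\end{document}
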